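# A SHORT PROOF OF THE CONSISTENCY OF THE CHOI–BULGREN ESTIMATOR

Claude

*Autonomous unpublished manuscript*

## Summary

Henna [4] proved that the Choi–Bulgren estimator [2] of a mixing distribution function (d.f.) is strongly consistent when the mixture is identifiable, the parameter set is compact, and the kernel $F_\theta(x)$ is separately continuous in $x$ and $\theta$. This note gives a shorter proof under the same assumptions. Two elementary inequalities, valid for every sample, bound the uniform error of the fitted mixture in terms of that of the empirical d.f. The Glivenko–Cantelli theorem and Helly's selection theorem then finish the proof.

## 1. The estimator $\hat G_n$ and a direct proof of its consistency

Let $\Theta$ be a compact subset of the real line and $\{F_\theta:\theta\in\Theta\}$ a known family of d.f.'s, with $F_\theta(x)$ continuous in each variable separately. A *mixing d.f.* is the d.f. $K$ of a probability measure on $\Theta$, and its mixture is the d.f.

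$$
P_K(x)=\int_\Theta F_\theta(x)\,dK(\theta).
$$

The observations $X_1,X_2,\ldots$ are independent with d.f. $P_G$, where $G$ is an unknown mixing d.f. Identifiability is a standing assumption in [4], and we use it in the form

$$
P_K=P_G\ \text{ implies }\ K=G\qquad\text{for every mixing d.f. }K. \tag{1}
$$

Write $X_{(1)}\le\cdots\le X_{(n)}$ for the first $n$ observations in increasing order, $F_n$ for their empirical d.f., and $\|\cdot\|$ for the supremum norm. The estimator $\hat G_n$ is any minimizer of

$$
S_n(K)=\frac1n\sum_{i=1}^n\Big\{P_K(X_{(i)})-\frac in\Big\}^2 \tag{2}
$$

over the mixing d.f.'s that put masses $g_1,\ldots,g_n\ge0$, with sum one, at points $\theta_1,\ldots,\theta_n\in\Theta$. A minimizer exists because (2) is continuous in these masses and points, which range over a compact set.

According to [4], the original argument in [2] assumes joint uniform continuity of the kernel and rests on a lemma whose proof is in doubt. Henna replaces that lemma by two proofs by contradiction, one about the support of a continuous d.f. and one about sequences of empirical d.f.'s. He then discretizes $G$ by means of partitions and Pólya's theorem, and concludes by referring to a modification of a proof of Robbins [6]. Here, Lemma 1 replaces both of his lemmas by one integration, and Lemma 2 replaces the discretization by a variance bound. The concluding step is written out in full.

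General theorems on M-estimators, such as those in [1], would not shorten this. To apply one, we would still have to show that $\hat G_n$ nearly minimizes the criterion over all mixing d.f.'s, and that $\int(P_K-P_G)^2\,dP_G$ vanishes only at $K=G$. The proof below needs no limiting criterion.

The ingredients have earlier sources. Lemma 1 is a version, for the step function $F_n$, of the familiar inequality $\|H-F\|^3\le3\int(H-F)^2\,dF$ for continuous $F$. Lemma 2 is Maurey's sampling argument (see [5]). The final compactness step is the usual one in minimum distance estimation [7], used for mixtures in [6] and [3]. Our contribution is to combine them into this proof.

We quote only the following two results.

- *Glivenko–Cantelli theorem.* With probability one, $\|F_n-P_G\|\to0$.
- *Helly's theorem.* Every sequence of mixing d.f.'s on the compact set $\Theta$ has a subsequence converging weakly to a mixing d.f. Weak convergence means convergence of the integrals of all continuous functions on $\Theta$. It implies convergence of the d.f.'s at every continuity point of the limit.

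In both lemmas the sample is fixed and arbitrary.

**Lemma 1.** *For every mixing d.f. $K$,*

$$
\frac13\|P_K-F_n\|^3\le S_n(K)+\frac2n .
$$

**Proof.** Put $H=P_K$, and let $Q(u)=X_{(i)}$ for $(i-1)/n<u\le i/n$. Then $Q(u)\le x$ if and only if $u\le F_n(x)$. Fix $x$. Since $H$ is nondecreasing,

$$
\begin{aligned}
H(x)<u<F_n(x)&\quad\text{implies}\quad H(Q(u))\le H(x)<u,\\
F_n(x)<u<H(x)&\quad\text{implies}\quad H(Q(u))\ge H(x)>u.
\end{aligned}
$$

Thus $|H(x)-u|\le|H(Q(u))-u|$ for all $u$ strictly between $H(x)$ and $F_n(x)$. Squaring and integrating over these $u$ gives

$$
\frac13|H(x)-F_n(x)|^3\le\int_0^1\{H(Q(u))-u\}^2\,du .
$$

Rounding $u$ up to a multiple of $1/n$ in the integrand turns the integral into $S_n(K)$. It changes the integrand by at most $2/n$, because $|s^2-t^2|\le2|s-t|$ on $[-1,1]$. ∎

**Lemma 2.** $S_n(\hat G_n)\le S_n(G)+1/n$.

**Proof.** Draw $T_1,\ldots,T_n$ independently from $G$, and let $G^*$ be their empirical d.f. For each $x$, the average $P_{G^*}(x)=n^{-1}\sum_jF_{T_j}(x)$ has mean $P_G(x)$ and variance at most $1/n$. Every realization of $G^*$ is a candidate in the minimization of (2). Taking expectations over the $T_j$ alone, we obtain

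$$
S_n(\hat G_n)\le E\,S_n(G^*)=S_n(G)+\frac1n\sum_{i=1}^n\operatorname{Var}P_{G^*}(X_{(i)})\le S_n(G)+\frac1n .\qquad ∎
$$

**Theorem** (Henna [4])**.** *Let $\Theta$ be compact, let $F_\theta(x)$ be separately continuous in $x$ and $\theta$, and let (1) hold. Then, with probability one and for every choice of the minimizers,*

$$
\lim_{n\to\infty}\hat G_n(\theta)=G(\theta)\quad\text{at all continuity points }\theta\text{ of }G.
$$

**Proof.** By dominated convergence $P_G$ is continuous. Hence, with probability one, the observations are distinct and $\|F_n-P_G\|\to0$. Fix such a sample sequence. Then $F_n(X_{(i)})=i/n$, so $S_n(G)\le\|P_G-F_n\|^2$, and the two lemmas give

$$
\frac13\|P_{\hat G_n}-F_n\|^3\le S_n(\hat G_n)+\frac2n\le\|P_G-F_n\|^2+\frac3n\longrightarrow0 .
$$

Therefore $\|P_{\hat G_n}-P_G\|\to0$.

By Helly's theorem, every subsequence of $(\hat G_n)$ has a further subsequence converging weakly to some mixing d.f. $K$. Since $F_\theta(x)$ is continuous in $\theta$, along this subsequence $P_{\hat G_n}(x)\to P_K(x)$ for every $x$. Thus $P_K=P_G$, and $K=G$ by (1). So the whole sequence $(\hat G_n)$ converges weakly to $G$. ∎
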